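\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\Draw}{\mathrm{Draw}}

\title{Near-Minimax Linear Regression under Concentrated Differential Privacy\\ in Polynomial Time via $\ell_1$ Leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An accurate public second-moment matrix lets a private regression algorithm undo ill-conditioning. Without one, the known polynomial-time estimators under zero-concentrated differential privacy (zCDP) need either about $d^{3/2}$ samples or a number polynomial in the condition number. We remove both costs. We give a polynomial-time $\rho$-zCDP estimator whose prediction error, for symmetric noise of variance $\sigma^2$, is $O\big(\sigma\sqrt{d/n}+\sigma d\sqrt{\log d}/(n\sqrt\rho)\big)$. This is within a factor $\sqrt{\log d}$ of the minimax rate for a \emph{known} covariance. The public matrix may be wrong by any factor $\kappa$. That factor does not enter the error, and $\tilde O(d\sqrt{\log 2\kappa}/\sqrt\rho)$ samples suffice. The covariates need only have comparable first and second moments in each direction. The method also covers asymmetric and heavy-tailed noise, extends to logistic and other Lipschitz losses, and improves the best efficient $(\varepsilon,\delta)$-private bound of order $d$ without any public information. It rests on the fact that one record changes the $\ell_1$ geometry of a design by about $\sqrt d/n$, whereas it changes the second-moment geometry by $d/n$.
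\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} asks that the output distribution of an analysis barely change when one record is replaced. Its concentrated forms, zCDP \cite{BS} and Gaussian DP \cite{DRS}, compose cleanly. Unlike $(\varepsilon,\delta)$-DP, they allow no event on which protection fails outright. For linear regression, one would like such a guarantee together with the main strengths of ordinary least squares (OLS). OLS is efficiently computable, needs a sample size proportional to the dimension $d$, and has a prediction error that does not depend on the conditioning of the covariates.

Public data offer one route. Bie, Kamath and Singhal \cite{BKS} use $d+1$ public samples in place of range assumptions for Gaussian estimation. Cao and Zhang \cite{CZ} whiten the private covariates with a public second-moment matrix and then perturb the sufficient statistics under $\rho$-zCDP; see also \cite{CBZ}. Their guarantee needs $n\gtrsim d^{3/2}/\sqrt\rho$ private samples, and it needs the two populations to have the same second moment. They leave mismatched populations as an open problem.

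Efficient private regression methods fall into a few families. Methods that release a second-moment matrix or a preconditioner \cite{Wang,KLSU,MKFI} use at least about $d^{3/2}$ samples. Gradient methods \cite{CWZ,VTJ,LJKOS,BLSM} are nearly optimal on well-conditioned data, and hence also after accurate public whitening, but their guarantees degrade polynomially with the remaining condition number. The sum-of-squares estimator of \cite{ABMT} handles any covariance with about $d^2$ samples. Exponential time suffices for nearly $d$ samples \cite{LKO,AUZ}.

The closest earlier result is the ISSP algorithm of Brown et al.\ \cite{ISSP}, which \cite{ABCS} identifies as the best efficient algorithm with subquadratic sample size. It is free of the condition number and reaches error $\alpha\sigma$ on sub-Gaussian data with
\begin{equation}\label{eq:issp}
n=\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\alpha\varepsilon}+\frac{d\log^2(1/\delta)}{\varepsilon^2}\Big).
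\end{equation}
It satisfies only $(\varepsilon,\delta)$-DP. The standard way to remove $\delta$ requires $\log(1/\delta)\gtrsim d$, which turns \eqref{eq:issp} into $d^3$. To our knowledge, no polynomial-time zCDP estimator was known to use $o(d^{3/2})$ samples with subpolynomial dependence on the conditioning, even for Gaussian data.

We ask whether an efficient zCDP estimator can do as well without an accurate second moment as it could with one. Up to logarithmic factors, it can. Our contributions are the following.
\begin{itemize}
\item \textbf{The minimax rate under zCDP in polynomial time.} For sub-Gaussian noise, Theorem~\ref{thm:main} reaches error $\alpha\sigma$, $\alpha\le1$, with
\[
n=\tilde O\Big(\frac d{\alpha^2}+\frac d{\alpha\sqrt\rho}+\frac{d\sqrt{\log\kappa}}{\sqrt\rho}\Big).
\]
The first two terms are necessary even when the covariance is known. Here $\kappa$ bounds the multiplicative mismatch between the public and private second moments. The public matrix may simply be the identity. Both covariates and noise may be heavy-tailed, with a rate given in Remark~\ref{rem:noise}.

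\item \textbf{A better approximate-DP bound with no side information.} With no public data and no parameter bounds, Theorem~\ref{thm:core} replaces the last term of \eqref{eq:issp} by $\sqrt d\log(1/\delta)/\varepsilon$.

\item \textbf{Losses other than least squares.} Theorem~\ref{thm:glm} gives the privacy cost $\tilde O(d/(n\sqrt\rho))$, free of the condition number, for every convex Lipschitz loss of a linear predictor.
\end{itemize}

Several ingredients are borrowed. Filtering at nested thresholds and averaging is due to Brown, Hopkins and Smith \cite{BHS}, within the propose-test-release framework \cite{DL}. We use the regularized exponential mechanism of Gopi et al.\ \cite{GLL,GLLST}, who apply it with $\ell_p$ regularizers in a public geometry. That $\ell_1$ sensitivities can sum to only $\sqrt d$ is known in the sampling literature \cite{WY}, and linear programming certificates related to ours appear in \cite{JN}. Removing $\delta$ by mixing with a uniform output is also known \cite{BV,LWMW}. The new step is to build from the private data an $\ell_1$ norm that is stable at scale $\sqrt d/n$, and to run the exponential mechanism in this norm without releasing it.

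Section~\ref{sec:setup} sets up the problem and explains the idea. Section~\ref{sec:main} gives the method and its guarantees. Section~\ref{sec:concl} discusses limitations. The appendices contain the remaining proofs.

\section{Problem Setup and Motivation}\label{sec:setup}

We first fix the privacy notions and the statistical model, and then explain why we leave the second-moment geometry. Standard tools are collected in Appendix~\ref{app:tools}.

\subsection{Privacy background}

Two datasets of size $n$ are neighbors if they differ in one record. A mechanism is $\rho$-zCDP if its output laws on neighbors have R\'enyi divergence at most $a\rho$ at every order $a>1$. We prove a stronger property. Let $\Phi$ be the standard normal distribution function.

\begin{defn}[Gaussian DP \cite{DRS}, and an approximate form]
Write $P\approx_\mu Q$ if $P(E)\le\Phi(\Phi^{-1}(Q(E))+\mu)$ for every event $E$, and likewise with $P$ and $Q$ exchanged. Write $P\approx_{\mu,\delta}Q$ if $P$ and $Q$ are within total variation distance $\delta$ of laws $P_0$ and $Q_0$, respectively, with $P_0\approx_\mu Q_0$. A mechanism is $\mu$-GDP, or $(\mu,\delta)$-GDP, if the corresponding relation holds for its output laws on all neighbors.
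\end{defn}

\begin{lem}[Basic properties \cite{DRS,BS}]\label{lem:calc}
Both relations are preserved by post-processing, and $\mathcal N(a,s^2)\approx_{|a-b|/s}\mathcal N(b,s^2)$. If $P\approx_\mu Q\approx_\nu Q'$, then $P\approx_{\mu+\nu}Q'$. A $\mu$-GDP mechanism is $\mu^2/2$-zCDP, and it is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP. If the $t$-th steps of two adaptive procedures satisfy $\approx_{\mu_t,\delta_t}$ after every common history, then their transcripts satisfy $\approx_{\mu,\delta}$ with $\mu^2=\sum_t\mu_t^2$ and $\delta=\sum_t\delta_t$.
\end{lem}

The last assertion is the composition theorem of \cite{DRS}, applied after each step is replaced by its nearby law. These replacements move a transcript by at most $\sum_t\delta_t$ in total variation.

\subsection{Private linear regression with a mismatched public second moment}

The private records are $z_i=(x_i,y_i)\in\R^{d+1}$, $i\le n$. The matrices $\bZ$ and $\bX$ have rows $z_i$ and $x_i$. Privacy must hold for all inputs. For utility, the records are i.i.d.\ copies of $z=(x,y)$, where
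\[
y=x^\top\beta^\star+\xi,\qquad \Sigma=\E xx^\top,\qquad \Omega=\E zz^\top,\qquad\sigma^2=\E\xi^2 .
\]
All these parameters are unknown. We write $\|v\|_\Sigma^2=v^\top\Sigma v$.

\begin{asm}\label{asm}
The matrix $\Omega$ is finite and positive definite. For a known $K\ge1$,
\[
\E[\xi\mid x]=0,\qquad \E[\xi^2\mid x]\le K^2\sigma^2,\qquad \|v\|_\Omega\le K\,\E|z^\top v|\quad\text{for all }v\in\R^{d+1}.
\]
\end{asm}

The last condition is invariant under invertible linear maps, so it says nothing about conditioning. By H\"older's inequality it holds whenever the variables $z^\top v$ have bounded kurtosis. This includes Gaussian and sub-Gaussian models, with or without an intercept. The assumption itself requires no moment beyond the second.

For $\theta\in\R^d$ put $v(\theta)=(-\theta,1)$. Then
\begin{equation}\label{eq:omega}
z^\top v(\theta)=y-x^\top\theta,\qquad \|v(\theta)\|_\Omega^2=\sigma^2+\|\theta-\beta^\star\|_\Sigma^2 .
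\end{equation}
We measure the prediction error $\|\theta-\beta^\star\|_\Sigma$.

The public information is a positive definite matrix $\hat\Omega$ and a number $\kappa\ge1$. For utility we assume only that
\begin{equation}\label{eq:mismatch}
\kappa^{-1}\Omega\preceq\hat\Omega\preceq\kappa\,\Omega .
\end{equation}
For example, $\hat\Omega$ may be the empirical second moment of a public sample from another population. It may also be the identity, in which case $\kappa$ is a crude prior range. Some range information is unavoidable under zCDP, by the packing argument of \cite{BS}.

Throughout, $C$ denotes a constant that depends only on $K$ and may change from line to line. The same applies to the constants in $\asymp$.

\subsection{From second-moment geometry to $\ell_1$ geometry}

This subsection is informal. Suppose that we sample from a density proportional to $e^{-MV}$, where $V$ is strongly convex in a norm computed from the data. The error is about $\sqrt{d/M}$. If one record changes $V$ by a $\gamma$-Lipschitz function, the sample is about $\gamma\sqrt M$-GDP. Constant error therefore requires $\gamma\lesssim\sqrt{\rho/d}$.

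For the quadratic form $\|\bX v\|_2^2$, the relative effect of one record is its leverage score, typically $d/n$. This leads to $n\gtrsim d^{3/2}/\sqrt\rho$ once more. Consider instead the \emph{$\ell_1$ leverage}
\begin{equation}\label{eq:lev}
\sup_{v:\,\bX v\ne0}\ \frac{|x_i^\top v|}{\|\bX v\|_1}.
\end{equation}
In whitened coordinates the numerator is at most about $\sqrt d\,\|v\|_2$, and the denominator is about $n\|v\|_2$. So $\gamma\approx\sqrt d/n$, which leads to $n\gtrsim d/\sqrt\rho$. The squared $\ell_1$ norm is not strongly convex, but an $\ell_p$ norm with $p-1\approx1/\log d$ repairs this at a cost of $\sqrt{\log d}$.

The same gain removes $\delta$. The $\ell_1$ geometry survives $k\approx n/\sqrt d$ changes of records. A Gaussian test of its stability then errs with probability $e^{-\Omega(\rho k^2)}$. This is $e^{-\Omega(d)}$ once $n\gtrsim d/\sqrt\rho$, and an error that small can be hidden under a uniform distribution on a $d$-dimensional grid. The public matrix is needed only to place this grid.

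\section{Main Method and Theoretical Guarantees}\label{sec:main}

The method reweights the rows so that their $\ell_1$ leverages are small, finds a coarse estimate, and refines it by proximal steps. Each estimate is a sample from a log-concave density.

\subsection{The private regression procedure}

Fix the public parameters
\begin{equation}\label{eq:par}
k=\Big\lfloor\frac n{32K^2\sqrt{d+1}}\Big\rfloor,\quad H=128K,\quad \gamma=\frac{4H}k,\quad \ell=\log\frac nk,\quad p=1+\frac1\ell,\quad M(\nu)=\frac{\nu^2}{1500^2\gamma^2\ell}.
\end{equation}
Our sample-size conditions ensure $k\ge8H$, which we assume from now on. Then $\gamma\le1/2$, $p\le4/3$, $\gamma\asymp\sqrt d/n$ and $\ell\asymp\log(2d)$.

\paragraph{Flat weights.}
Let $\bA$ have rows $a_1,\dots,a_n$; it will be $\bX$ or $\bZ$. For $w\in[0,1]^n$ put
\[
N_w(v)=\frac1n\sum_jw_j|a_j^\top v|.
\]
Call $w$ \emph{$s$-flat} if $s\,w_i|a_i^\top v|\le nN_w(v)$ for all $i$ and $v$. The function $nN_w$ is the support function of the set $\{\sum_jq_ja_j:|q_j|\le w_j\}$. Hence $w$ is $s$-flat exactly when there are numbers $q_{ij}$ with
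\[
s\,w_ia_i=\sum_jq_{ij}a_j\quad\text{and}\quad|q_{ij}|\le w_j\qquad\text{for all }i,j.
\]
These constraints are linear in $(w,q)$, and $w=0$ is feasible. The coordinatewise maximum of two $s$-flat vectors is $s$-flat. So there is a coordinatewise largest $s$-flat vector $w^s$, and the linear program that maximizes $\sum_iw_i$ finds it. The vectors $w^s$ are nonincreasing in $s$. Define
\[
\bar w(\bA)=\frac1k\sum_{s=2k+1}^{3k}w^s,\qquad N_\bA=N_{\bar w(\bA)} .
\]
As an average of $2k$-flat vectors, $\bar w(\bA)$ is $2k$-flat. The \emph{score} $S(\bA)$ is the least $j\in\{0,\dots,k-1\}$ such that
\[
\#\{i:\ w_i^{k+j}>Hw_i^{4k-j}\}\le j .
\]
We set $S(\bA)=k$ if there is no such $j$.

\paragraph{The sampling step.}
Let $\mathcal E$ be a $d$-dimensional affine subspace of the space containing the $a_i$, and let $r>0$. Suppose that record $i$ determines a convex $1$-Lipschitz function $f_i:\R\to\R$ with $f_i(0)=0$. With $w=\bar w(\bA)$, put
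\begin{equation}\label{eq:V}
R(v)=\Big(\frac1n\sum_i|w_ia_i^\top v|^p\Big)^{2/p},\qquad V(v)=\frac1{rn}\sum_iw_if_i(a_i^\top v)+\frac{R(v)}{r^2}.
\end{equation}
The routine $\Draw(\bA,\mathcal E,f,r,\nu)$ returns $\bot$ if $N_\bA$ is not a norm or if $\min_{\mathcal E}N_\bA>r$. Otherwise it samples from the density on $\mathcal E$ proportional to $e^{-M(\nu)V}$, with total variation error at most $\delta_0$.

Let $h_c$ be the Huber loss, equal to $u^2/2$ for $|u|\le c$ and to $c|u|-c^2/2$ otherwise. Let $\psi_c=h_c'$.

\begin{algorithm}[H]
\caption{Private regression in the data's $\ell_1$ geometry}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $\bZ$, privacy parameters $\mu,\delta$, failure probability $\eta$, clipping level $\tau\ge1$.
\STATE \textbf{Split the budget:} $T=\lceil\log_2n\rceil$, \ $\delta_0=\delta\eta/(20T)$, \ $\nu_0=\mu/3$, \ and $\nu_t^2=\frac{\mu^2}4\big(\frac1T+2^{t-T-1}\big)$ for $1\le t\le T$. Draw independent $g_1,g_2\sim\mathcal N(0,1)$.
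\STATE \textbf{Test:} output $\bot$ if $\max\{S(\bZ),S(\bX)\}+g_1/\nu_0\ge k/2$, or if $N_\bZ$ or $N_\bX$ is not a norm.
\STATE \textbf{Estimate the scale:} let $\bar\sigma=\min_\theta N_\bZ(v(\theta))$. Let $\hat\sigma$ be the least integer power of $2$ that is at least $4\bar\sigma\exp(2\gamma g_2/\nu_0)$.
\STATE \textbf{Draw a pilot:} $v(\theta_0)\leftarrow\Draw(\bZ,\{v(\theta):\theta\in\R^d\},0,\hat\sigma,\nu_0)$. Output $\bot$ if this call does.
\STATE \textbf{Refine:} let $c=32K^3\tau\hat\sigma$. For $t=1,\dots,T$, set
\[
f_i(u)=\frac{h_c(y_i-x_i^\top\theta_{t-1}-u)-h_c(y_i-x_i^\top\theta_{t-1})}c,\qquad
\theta_t=\theta_{t-1}+\Draw(\bX,\R^d,f,2^{17}K^2c,\nu_t).
\]
\STATE \textbf{Output:} $\theta_T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Public rounding.}
Algorithm~\ref{alg} uses no public data. The public matrix enters only in a final post-processing step. Let $\Sigma_B$ be the leading $d\times d$ block of $\hat\Omega$. Let $\beta_B$ minimize $\|v(\theta)\|_{\hat\Omega}$, and let $\sigma_B$ be the minimum value. We use the coordinates $u$ and the grid $\mathcal G$ given by
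\[
\theta=\beta_B+\sigma_B\Sigma_B^{-1/2}u,\qquad \mathcal G=\big(J^{-1}\mathbb Z\cap[-J,J]\big)^d,\qquad J=\lceil\kappa\rceil n^2 .
\]
The final estimator $\hat\beta$ is obtained as follows. Run Algorithm~\ref{alg} with privacy parameters $\mu/2$ and $\delta=\eta\mu/(12|\mathcal G|)$. Round $u$ to the nearest point of $\mathcal G$, sending $\bot$ to $0$. With probability $\eta$, replace the result by a uniform point of $\mathcal G$. Then map back to $\theta$.

\subsection{Stability and regularity of the weights}

For neighbors $\bA,\bA'$, list the $n-1$ common records and the two differing records as $n+1$ records. Extend $w=\bar w(\bA)$ and $w'=\bar w(\bA')$ by zero to this list. The first lemma is a worst-case statement.

\begin{lem}[Stability]\label{lem:stab}
Neighbors satisfy $|S(\bA)-S(\bA')|\le1$. If $S(\bA)<k$, then
\begin{equation}\label{eq:stab}
\frac1n\sum_{i=1}^{n+1}|w_i-w_i'|\,|a_i^\top v|\le\gamma N_\bA(v)\qquad\text{for all }v .
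\end{equation}
In particular, $(1-\gamma)N_\bA\le N_{\bA'}\le(1+\gamma)N_\bA$.
\end{lem}

On random data, the weights behave like clipping in the unknown population geometry.

\begin{lem}[Regularity]\label{lem:reg}
Let the rows of $\bA$ be i.i.d.\ copies of a vector $a$ of dimension at most $d+1$. Suppose that $\Psi=\E aa^\top\succ0$ and $\|v\|_\Psi\le K\E|a^\top v|$ for all $v$. Put $B=2K\sqrt{d+1}$ and $\omega_i=\min\{1,B/\|a_i\|_{\Psi^{-1}}\}$. If $n\ge Cd\log(2n/\eta)$, then with probability at least $1-\eta/20$,
\[
S(\bA)=0,\qquad \omega\le\bar w(\bA)\le H\omega,\qquad \frac{\|v\|_\Psi}{4K}\le N_\bA(v)\le4\|v\|_\Psi\quad\text{for all }v .
\]
\end{lem}

Both lemmas are proved in Appendix~\ref{app:lem}.

\subsection{Sensitivity calibration and privacy guarantee}

The loss and the regularizer in \eqref{eq:V} both depend on the private data. Inequality \eqref{eq:stab} controls the two together. For running times, real arithmetic, elementary functions, evaluations of $f_i$ and standard random draws have unit cost. The linear programs are solved exactly, in time polynomial in the bit length of the data.

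\begin{prop}[Guarantees for one draw]\label{prop:draw}
Let $\nu\le1$ and $M=M(\nu)\ge d+\log(1/\delta_0)$.
\begin{enumerate}
\item[(i)] Suppose that neighbors satisfy $\min\{S(\bA),S(\bA')\}<k$, and that $\Draw$, called with the same $\mathcal E,r,\nu$, returns $\bot$ on neither. Then its two output laws satisfy $\approx_{\nu,2\delta_0}$.
\item[(ii)] If $\Draw$ does not return $\bot$, its output satisfies $V(v)\le\min_{\mathcal E}V+2(d+t)/M$ with probability at least $1-e^{-t}-\delta_0$, for every $t>0$.
\item[(iii)] $\Draw$ runs in time polynomial in $n$ and the input length.
\end{enumerate}
\end{prop}

\begin{proof}
Write $N=N_\bA$. Flatness gives $|w_ia_i^\top v|\le\frac n{2k}N(v)$, and $(n/k)^{p-1}=e$. Together with Jensen's inequality, this yields $N^2\le R\le8N^2$. Since $|f_i(u)|\le|u|$,
\begin{equation}\label{eq:sand}
(N/r)^2-N/r\le V\le8(N/r)^2+N/r,\qquad\text{and so}\qquad\min_{\mathcal E}V\le9 .
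\end{equation}
Part (ii) is Lemma~\ref{lem:convex}(b), applied to $MV$.

For (i), assume by symmetry that $S(\bA)<k$. Primes denote quantities computed from $\bA'$, so $N/2\le N'\le3N/2$. Let $\mathcal K=\{v\in\mathcal E:N(v)\le8r\}$, a compact convex set. Outside $\mathcal K$ both $N$ and $N'$ exceed $4r$, so $V,V'\ge12$ by \eqref{eq:sand}. By Lemma~\ref{lem:convex}(b), each exact Gibbs law gives the complement of $\mathcal K$ mass at most $2^de^{-3M/2}\le\delta_0$. It therefore suffices to prove $\approx_\nu$ for the two exact laws conditioned on $\mathcal K$.

\emph{Strong convexity.} By Lemma~\ref{lem:convex}(a), $R$ and $R'$ are $2/\ell$-strongly convex in $N$ and $N'$, respectively. So both $MV$ and $MV'$ are $M/(2\ell r^2)$-strongly convex in $N$.

\emph{Lipschitz difference.} By \eqref{eq:stab}, the loss terms of $V$ and $V'$ differ by a function that is $\gamma/r$-Lipschitz in $N$. For the regularizers, fix $v,u$ with $N(v)=N(u)=1$ and put $t_i=a_i^\top v$. The derivative of $R$ at $v$ in direction $u$ is $2I_0^{2/p-1}I_1$, where
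\[
I_0=\frac1n\sum_iw_i^p|t_i|^p,\qquad I_1=\frac1n\sum_iw_i^p|t_i|^{p-1}\operatorname{sgn}(t_i)\,a_i^\top u .
\]
Flatness of $w$ and $w'$ gives $\max\{w_i,w_i'\}|t_i|\le n/k$. By the mean value theorem,
\[
|w_i^p-(w_i')^p|\,|t_i|^{p-1}\le pe\,|w_i-w_i'|\le4|w_i-w_i'| .
\]
Applying \eqref{eq:stab} to $v$ and to $u$ gives $|I_0-I_0'|\le4\gamma$ and $|I_1-I_1'|\le4\gamma$. We also have $|I_1|\le e$ and $I_0,I_0'\in[1/4,5]$. On that interval the map $s\mapsto s^{2/p-1}$ is $4$-Lipschitz and at most $5$. Thus the two derivatives differ by at most $2(16e+20)\gamma\le130\gamma$. By homogeneity,
\[
|\partial_u(R-R')(v)|\le130\gamma\,N(v)N(u)\qquad\text{for all }u,v .
\]
Hence $M(V-V')$ is $1041M\gamma/r$-Lipschitz in $N$ on $\mathcal K$. Lemma~\ref{lem:gllst} now gives the GDP parameter $1041\gamma\sqrt{2M\ell}\le\nu$.

For (iii), use the Euclidean norm $|v|_w=(\frac1n\sum_i(w_ia_i^\top v)^2)^{1/2}$, which satisfies $|v|_w/\sqrt n\le N(v)\le|v|_w$. Find a minimizer of $N$ on $\mathcal E$ by linear programming. The $|\cdot|_w$-ball in $\mathcal E$ of radius $9r\sqrt n$ around it contains $\mathcal K$. Outside $\mathcal K$ we have $V\ge56$, so the Gibbs mass outside the ball is at most $2^de^{-47M/2}\le\delta_0/2$. On the ball, the Lipschitz constant of $MV$ times the radius is $O(Mn)$. Since $d+\log(1/\delta_0)\le M\le n^2$, Lemma~\ref{lem:convex}(c) samples on the ball to error $\delta_0/2$ in polynomial time.
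\end{proof}

\subsection{Main utility guarantee}

For $\eta\in(0,1/2)$ and $\mu\in(0,1]$, write
\[
L=\log\frac2\eta,\qquad\Gamma=\log\frac{2n}\eta,\qquad \Pi=\frac{(d+\sqrt d\,L)\sqrt{\log(2d)}}{n\mu}.
\]
The clipping bias is $b(\tau)=\sup_{c\ge\tau\sigma}\operatorname*{ess\,sup}_x\big|\E[\psi_c(\xi)\mid x]\big|$.

\begin{thm}[Privacy and utility under zCDP]\label{thm:main}
Let $\rho\in(0,1/2]$, $\mu=\sqrt{2\rho}$ and $1\le\tau\le n$. There is a constant $C$, depending only on $K$, such that the following statements hold whenever
\begin{equation}\label{eq:nmain}
n\ge C\,\frac d{\sqrt\rho}\,\Gamma\sqrt{\Gamma+\log\kappa}.
\end{equation}
\begin{enumerate}
\item[(i)] \textbf{Privacy.} For every public matrix, the estimator $\hat\beta$ is $\mu$-GDP, and hence $\rho$-zCDP. No assumption on the private data is needed.
\item[(ii)] \textbf{Efficiency.} It is computed in time polynomial in $n$ and the input length.
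\item[(iii)] \textbf{Utility.} Under Assumption~\ref{asm} and \eqref{eq:mismatch}, with probability at least $1-2\eta$,
\begin{equation}\label{eq:err}
\|\hat\beta-\beta^\star\|_\Sigma\le C\Big(\sigma\sqrt{\frac{d+L}n}+\tau\sigma\,\Pi+b(\tau)\Big).
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}[Decomposition of the bound]\label{rem:noise}
The three terms are the non-private error, the cost of privacy and the clipping bias. None involves $\kappa$, $\|\beta^\star\|_2$ or the condition number of $\Sigma$.
\begin{itemize}
\item If $\xi$ is symmetric given $x$, then $b=0$ and we take $\tau=1$. For constant $\eta$ the error is
\[
O\Big(\sigma\sqrt{d/n}+\sigma d\sqrt{\log(2d)}/(n\sqrt\rho)\Big).
\]
\item If $\Pr(|\xi|>t\sigma\mid x)\le2e^{-t^2/K^2}$ for all $t$, then $\tau=K\sqrt{\log n}$ gives $b(\tau)\le C\sigma/n$. This yields the sample size stated in the introduction.
\item If only $\E[|\xi|^q\mid x]\le(K\sigma)^q$ for some $q\ge2$, then $b(\tau)\le K^q\sigma\tau^{1-q}$. Taking $\tau=K\Pi^{-1/q}$ bounds the last two terms by $C\sigma\Pi^{1-1/q}$.
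\end{itemize}
\end{rem}

\begin{rem}[Shifted public data]
Suppose that $\hat\Omega$ is the empirical second moment of only $d+1$ samples from $\mathcal N(0,\Omega_B)$, where $\kappa_0^{-1}\Omega\preceq\Omega_B\preceq\kappa_0\Omega$. An $m\times m$ standard Gaussian matrix has least singular value at least $\eta/\sqrt m$ with probability at least $1-\eta$ \cite{Ede}. With Markov's inequality for the trace, \eqref{eq:mismatch} then holds for $\kappa=\kappa_0(d+1)^2/\eta^2$ with probability at least $1-2\eta$. So the population shift costs only a factor of order $\sqrt{\log2\kappa_0}$ in \eqref{eq:nmain}.
\end{rem}

Theorem~\ref{thm:main} follows from the next result, which needs no public information. Its last part is a guarantee for fixed data, relative to the OLS estimator $\beta_{\rm ols}$.

\begin{thm}[Guarantees without side information]\label{thm:core}
Let $\mu\in(0,1]$, $\delta\in(0,1/2)$, $\tau\ge1$ and
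\begin{equation}\label{eq:ncore}
n\ge\frac{C\,\Gamma}\mu\sqrt{d\,\big(d+\Gamma+\log(1/\delta)\big)} .
\end{equation}
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} is $(\mu,\delta)$-GDP and runs in polynomial time.
\item[(ii)] Under Assumption~\ref{asm}, its output satisfies \eqref{eq:err} with probability at least $1-\eta$.
\item[(iii)] Let $\bZ$ be any matrix of full column rank whose $\ell_1$ leverages, defined as in \eqref{eq:lev}, are at most $8K^2\sqrt{d+1}/n$. Then $\bar\sigma=\min_\theta\frac1n\sum_i|y_i-x_i^\top\theta|$. If every OLS residual is at most $\tau\bar\sigma$ in absolute value, then $\frac1n\|\bX(\theta_T-\beta_{\rm ols})\|_1\le C\tau\bar\sigma\,\Pi$ with probability at least $1-\eta$.
\end{enumerate}
\end{thm}

For $\varepsilon\le1$, take $\mu=\varepsilon/\sqrt{8\log(1/\delta)}$. Lemma~\ref{lem:calc} then shows that Algorithm~\ref{alg} is $(\varepsilon,5\delta)$-DP. For sub-Gaussian noise, it reaches error $\alpha\sigma$, $\alpha\le1$, with
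\begin{equation}\label{eq:approx}
n=\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\alpha\varepsilon}+\frac{\sqrt d\,\log(1/\delta)}\varepsilon\Big).
\end{equation}

Proposition~\ref{prop:draw} does not use the form of the loss. It therefore also covers the logistic, hinge and quantile losses.

\begin{thm}[Lipschitz losses]\label{thm:glm}
Let $\phi(\cdot,y)$ be convex and $1$-Lipschitz for every $y$. Put $F(\theta)=\frac1n\sum_i\phi(x_i^\top\theta,y_i)$ and fix $D>0$. Under \eqref{eq:ncore}, there is a polynomial-time $(\mu,\delta)$-GDP algorithm with the following guarantee. If $\bX$ has full column rank and $\ell_1$ leverages at most $8K^2\sqrt{d+1}/n$, then with probability at least $1-2\eta$ its output satisfies
\[
F(\hat\theta)\le\min\big\{F(\theta):\tfrac1n\|\bX\theta\|_1\le D\big\}+CD\,\Pi .
\]
Under \eqref{eq:nmain}, with $\mu=\sqrt{2\rho}$, there is a $\rho$-zCDP version that takes a public matrix $\Sigma_B\succ0$. It has the same guarantee provided that $\kappa^{-1}\|v\|_{\Sigma_B}\le\frac1n\|\bX v\|_1\le\kappa\|v\|_{\Sigma_B}$ for all $v$.
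\end{thm}

For sub-Gaussian rows, $\max_i\|x_i\|_{\Sigma^{-1}}=O(\sqrt{d+\Gamma})$ with high probability. Lemma~\ref{lem:reg} then shows that the leverage condition holds with a constant $K$ when $d\ge\Gamma$. The three theorems are proved in Appendix~\ref{app:main}.

\subsection{Comparison with the minimax rate and with earlier estimators}

The benchmark is an estimator with unlimited running time that knows $\Sigma$ and $\sigma$. Lower bounds of the following form are known \cite{CWZ,BLSM}. Appendix~\ref{app:lb} gives a short proof of the version we need.

\begin{prop}[Known-covariance benchmark]\label{prop:lb}
Let $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$ be independent, and let $\rho\le1/2$. For every $\rho$-zCDP estimator $\tilde\beta$ there is $\beta^\star$ with $\|\beta^\star\|_2\le1$ such that, with probability at least $1/144$,
\[
\|\tilde\beta-\beta^\star\|_2\ge\frac16\min\Big\{1,\ \max\Big(\sqrt{\frac dn},\ \frac d{2n\sqrt\rho}\Big)\Big\}.
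\]
\end{prop}

These instances satisfy Assumption~\ref{asm} with $K=2$, and \eqref{eq:mismatch} with $\hat\Omega=I$ and $\kappa=3$. So, for symmetric noise and under \eqref{eq:nmain}, exact knowledge of $\Sigma$ and unlimited computation can together improve on Theorem~\ref{thm:main} by at most a factor $O(\sqrt{\log 2d})$.

Table~\ref{tab} compares the sample sizes. Relative to \cite{CZ}, the dimension factor in the privacy error drops from $d^{3/2}$ to $d\sqrt{\log d}$. The error scales with the noise level rather than with $\|\beta^\star\|_2$, and matched second moments are no longer needed.

\begin{table}[H]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Privacy & Side information & Sample size\\
\midrule
Public whitening \cite{CZ} & zCDP & matched second moment & at least $d^{3/2}/\sqrt\rho$\\
Private preconditioning \cite{KLSU,MKFI} & zCDP & crude range & at least $d^{3/2}/\sqrt\rho$\\
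Sum of squares \cite{ABMT} & $\varepsilon$-DP & crude range & $d^2+d/\varepsilon$\\
Theorem~\ref{thm:main} & zCDP & crude range & $d/\sqrt\rho$\\
\midrule
ISSP \cite{ISSP} & $(\varepsilon,\delta)$-DP & none & $d\log^2(1/\delta)/\varepsilon^2$\\
Theorem~\ref{thm:core} & $(\varepsilon,\delta)$-DP & none & $\big(d\sqrt{\log(1/\delta)}+\sqrt d\log(1/\delta)\big)/\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Sample sizes in the guarantees of polynomial-time estimators, for constant error and failure probability on ill-conditioned Gaussian data. Logarithms other than $\log(1/\delta)$ are omitted.}\label{tab}
\end{table}

\section{Conclusion and Future Work}\label{sec:concl}

Linear regression under zCDP can be solved in polynomial time at nearly the known-covariance minimax rate, from nearly $d/\sqrt\rho$ samples. A public second moment need not be accurate. It only has to locate the problem within a range, and only the logarithm of that range matters.

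The results have limits. Designs with very sparse rows, such as one-hot encodings, have $\ell_1$ leverages of order $d/n$ and do not satisfy Assumption~\ref{asm} with a constant $K$. ISSP covers such designs under approximate DP, and we do not know how to match it there under zCDP. We also do not know whether the factor $\sqrt{\log d}$ in the error, or the term $d\sqrt{\log\kappa}$ in the sample size, is necessary. Finally, this is a theoretical result. The constants are large, the algorithm solves many linear programs, and we report no experiments. A version as fast as OLS would be valuable.

\appendix

\section{Technical tools}\label{app:tools}

A function $U$ is $\lambda$-strongly convex in a norm if $U(tu+(1-t)v)\le tU(u)+(1-t)U(v)-\frac\lambda2t(1-t)\|u-v\|^2$ for all $u,v$ and $t\in[0,1]$.

\begin{lem}[{\cite[Theorem 2]{GLLST}}]\label{lem:gllst}
Let $U,U'$ be $\lambda$-strongly convex in some norm on a compact convex subset of $\R^d$. Suppose that $U-U'$ is $G$-Lipschitz in that norm. Then the laws on this set with densities proportional to $e^{-U}$ and $e^{-U'}$ satisfy $\approx_{G/\sqrt\lambda}$.
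\end{lem}

The cited theorem bounds the whole $(\varepsilon,\delta)$ curve by the Gaussian one. Its hypotheses are symmetric in $U$ and $U'$, so by \cite{DRS} it is equivalent to the statement above.

\begin{lem}[Convexity and sampling]\label{lem:convex}\leavevmode
\begin{enumerate}
\item[(a)] \cite{BCL} For $1<p\le2$, the function $\|\cdot\|_p^2$ is $2(p-1)$-strongly convex in $\|\cdot\|_p$.
\item[(b)] If $U$ is convex and coercive on $\R^d$ and $v$ has density proportional to $e^{-U}$, then $\Pr(U(v)\ge\min U+t)\le2^de^{-t/2}$.
\item[(c)] \cite{LV} Let $U$ be convex and $G$-Lipschitz on a Euclidean ball of radius $\varrho$ in $\R^d$. The density proportional to $e^{-U}$ on the ball can be sampled to total variation error $\delta$ with $\mathrm{poly}(d,G\varrho,\log(1/\delta))$ operations and evaluations of $U$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of (b)]
Normalize so that $\min U=U(0)=0$. Then $U(v/2)\le U(v)/2$, so $\int e^{-U/2}\le2^d\int e^{-U}$. Apply Markov's inequality to $e^{U/2}$.
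\end{proof}

\begin{lem}[Concentration]\label{lem:conc}
Let $u_1,\dots,u_n\in\R^m$ be independent, with $\|u_i\|_2\le b$ and $\frac1n\sum_i\E u_iu_i^\top\preceq s^2I$. Let $\varphi$ be the identity or the absolute value. For an absolute constant $C$, with probability at least $1-e^{-t}$,
\[
W:=\sup_{\|v\|_2=1}\Big|\frac1n\sum_i\big(\varphi(u_i^\top v)-\E\varphi(u_i^\top v)\big)\Big|\le C\Big(s\sqrt{\frac{m+t}n}+\frac{bt}n\Big).
\]
Moreover, $\frac1n\sum_iu_iu_i^\top\preceq6s^2I$ with probability at least $1-m2^{-6ns^2/b^2}$.
\end{lem}

\begin{proof}
Symmetrization and contraction give $\E W\le4s\sqrt{m/n}$. Talagrand's inequality \cite{Mas} gives $W\le2\E W+C(s\sqrt{t/n}+bt/n)$ with probability at least $1-e^{-t}$. The last claim is the matrix Chernoff bound \cite{Tro}.
\end{proof}

The next lemma is the GDP form of the mixing argument in \cite{BV,LWMW}.

\begin{lem}[Removing $\delta$]\label{lem:mix}
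Let $P\approx_{\mu,\delta}Q$ on a finite set $\mathcal G$, and let $\mathcal U$ be uniform on $\mathcal G$. Write $\tilde P=(1-\eta)P+\eta\,\mathcal U$, and similarly for other laws. Then $\tilde P\approx_{\mu+6\epsilon}\tilde Q$, where $\epsilon=\delta|\mathcal G|/\eta$.
\end{lem}

\begin{proof}
Take $P_0\approx_\mu Q_0$ as in the definition. Then $\tilde P_0\approx_\mu\tilde Q_0$ by post-processing. At each point, $\tilde P$ and $\tilde P_0$ differ by at most $\delta$, and both are at least $\eta/|\mathcal G|$. So their ratio lies in $[e^{-\epsilon},e^\epsilon]$. Let $a\le a'$ be the probabilities they assign to a nonempty proper subset of $\mathcal G$. Mills' bound $\Phi(-t)\le\sqrt{\pi/2}\,\Phi'(t)$, valid for $t\ge0$, gives
\[
\Phi^{-1}(a')-\Phi^{-1}(a)\le\sqrt{\frac\pi2}\int_a^{a'}\Big(\frac1u+\frac1{1-u}\Big)du\le\sqrt{2\pi}\,\epsilon\le3\epsilon .
\]
Hence $\tilde P\approx_{3\epsilon}\tilde P_0\approx_\mu\tilde Q_0\approx_{3\epsilon}\tilde Q$.
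\end{proof}

\section{Proofs for Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:stab}}

Write $w^s$ and $\tilde w^s$ for the largest $s$-flat vectors of $\bA$ and $\bA'$. Under $w^{s+1}$, the differing row contributes at most a $1/(s+1)$ fraction of $N_{w^{s+1}}(v)$. Setting its weight to zero keeps an $s/(s+1)$ fraction, so the resulting vector is $s$-flat for $\bA'$. By maximality and symmetry, every common row $i$ satisfies
\begin{equation}\label{eq:inter}
w_i^{s+1}\le\tilde w_i^s,\qquad\tilde w_i^{s+1}\le w_i^s .
\end{equation}

Let $j=S(\bA)<k$. Call row $i$ exceptional if $w_i^{k+j}>Hw_i^{4k-j}$; there are at most $j$ such rows. Every other common row satisfies
\[
\tilde w_i^{k+j+1}\le w_i^{k+j}\le Hw_i^{4k-j}\le H\tilde w_i^{4k-j-1}.
\]
Thus $S(\bA')\le S(\bA)+1$. This is trivial when $S(\bA)=k$, so symmetry gives the first claim.

By flatness, the exceptional rows contribute at most a $j/(k+j)\le1/2$ fraction of $N_{w^{k+j}}(v)$. Since $k+j\le2k$ and $4k-j\ge3k$,
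\[
N_{w^{2k}}\le N_{w^{k+j}}\le2HN_{w^{4k-j}}\le2HN_\bA .
\]
Averaging \eqref{eq:inter} over $s$ and telescoping gives $|w_i-w_i'|\le w_i^{2k}/k$ on common rows. Let $\Delta$ be the left side of \eqref{eq:stab}. The common rows contribute at most $2HN_\bA/k$ to it. By $2k$-flatness, the two differing rows contribute at most $(N_\bA+N_{\bA'})/(2k)$. Finally, $N_{\bA'}\le N_\bA+\Delta$. Therefore
\[
\Big(1-\frac1{2k}\Big)\Delta\le\frac{2H+1}kN_\bA,
\]
which implies $\Delta\le4HN_\bA/k=\gamma N_\bA$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Flatness is invariant under invertible linear maps, so assume $\Psi=I$. Let $v$ range over unit vectors. Each of the three probability estimates below fails with probability at most $\eta/60$ when $n\ge Cd\log(2n/\eta)$.

\emph{Lower bound.} The Cauchy--Schwarz and Markov inequalities give
\[
\E\,\omega_i|a_i^\top v|\ge\frac1K-\Pr(\|a\|_2>B)^{1/2}\ge\frac1{2K}.
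\]
Apply Lemma~\ref{lem:conc} with $u_i=\omega_ia_i$, $s=1$ and $b=B$. It shows that $N_\omega(v)\ge1/(4K)$ for all $v$. Consequently,
\[
4k\,\omega_i|a_i^\top v|\le4kB\le\frac n{4K}\le nN_\omega(v).
\]
So $\omega$ is $4k$-flat, and $\omega\le w^{4k}$.

\emph{Upper bound.} Let $B_1=(8n(d+1)/k)^{1/2}\le Cd$. The number of rows with $\|a_i\|_2>B_1$ is binomial with mean at most $k/8$. It is at most $k/2$, except with probability $(e/4)^{k/2}$. By $k$-flatness, these rows then contribute at most half of $N_{w^k}(v)$. Apply Lemma~\ref{lem:conc} with $u_i=a_i\mathbf 1\{\|a_i\|_2\le B_1\}$. It gives $\frac1n\sum_i|u_i^\top v|\le2$ for all $v$, and hence $N_{w^k}(v)\le4$.

For $a_i\ne0$, flatness at $v=a_i/\|a_i\|_2$ now gives $w_i^k\|a_i\|_2\le4n/k\le256K^2\sqrt{d+1}=HB$. Altogether,
\[
\omega\le w^{4k}\le\bar w(\bA)\le w^k\le H\omega\le Hw^{4k},
\]
and all the claims follow. \qed

\section{The Main Proof}\label{app:main}

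We prove Theorem~\ref{thm:core} first. Condition \eqref{eq:ncore} gives $n\ge Cd\Gamma$, $k\ge8H$ and $\Pi\le1$. We also have $T,\ell=O(\Gamma)$, $\log(1/\delta_0)=O(\Gamma+\log(1/\delta))$ and $\nu_t^2\ge\mu^2/(9T)$ for $0\le t\le T$. So, for any desired constant $C_1$ depending only on $K$, a large enough $C$ in \eqref{eq:ncore} ensures
\begin{equation}\label{eq:Mbig}
M(\nu_t)\ge C_1\big(d+\Gamma+\log(1/\delta_0)\big),\qquad 0\le t\le T .
\end{equation}
In particular, Proposition~\ref{prop:draw} applies to every call. Since $k\nu_0\ge\nu_0/\gamma\ge\sqrt{M(\nu_0)}$, we also get
\begin{equation}\label{eq:gauss}
\Pr\big(|g_1|/\nu_0\ge k/2\big)\le\delta_0,\qquad\Pr\big(2\gamma|g_2|/\nu_0>\log2\big)\le\delta_0 .
\end{equation}
Outside the second event, $2\bar\sigma\le\hat\sigma\le16\bar\sigma$.

\subsection{Proof of Theorem~\ref{thm:core}(i)}

Fix neighbors $\bZ,\bZ'$. Suppose first that the larger of the two scores equals $k$ for both inputs. By \eqref{eq:gauss}, both runs then output $\bot$ except with probability $\delta_0$, and we are done.

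Otherwise we may assume that $S(\bZ),S(\bX)<k$. By Lemma~\ref{lem:stab}, $N_\bZ$ is a norm exactly when $N_{\bZ'}$ is, and the same holds for $\bX$ and $\bX'$. If one of them is not a norm, both runs output $\bot$. So assume that all four are norms.

The tested score has sensitivity $1$. Lemma~\ref{lem:stab} also gives $|\log\bar\sigma-\log\bar\sigma'|\le2\gamma$. So the test and the scale estimate each satisfy $\approx_{\nu_0}$.

For the analysis, modify both runs so that they stop if $\hat\sigma<\max\{\bar\sigma,\bar\sigma'\}$. The numbers $\bar\sigma$ and $\bar\sigma'$ are within a factor $2$ of each other, so this changes each run with probability at most $\delta_0$. In the modified runs, no call to $\Draw$ returns $\bot$. Given the history, $\mathcal E$ and $r$ are the same in both runs, and $f_i$ depends only on record $i$. By Proposition~\ref{prop:draw}(i), call $t$ satisfies $\approx_{\nu_t,2\delta_0}$. Lemma~\ref{lem:calc} finishes the privacy proof, because
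\[
3\nu_0^2+\sum_{t=1}^T\nu_t^2\le\frac{\mu^2}3+\frac{\mu^2}2\le\mu^2,\qquad(2T+3)\delta_0\le\delta .
\]
The algorithm solves $O(k)$ linear programs of polynomial size and makes $T+1$ calls to $\Draw$. It therefore runs in polynomial time. \qed

\subsection{The pilot and the refinement}

Suppose that both scores are zero and that $N_\bZ$ and $N_\bX$ are norms. By \eqref{eq:gauss}, except with probability $2\delta_0$, the test passes and $2\bar\sigma\le\hat\sigma\le16\bar\sigma$. The pilot potential $V=R/\hat\sigma^2$ then has minimum at most $8\bar\sigma^2/\hat\sigma^2\le2$. By Proposition~\ref{prop:draw}(ii) and \eqref{eq:Mbig}, we have $V(v(\theta_0))\le4$ except with probability $\eta/8+\delta_0$. So, with probability at least $1-\eta/8-3\delta_0$,
\begin{equation}\label{eq:pilot}
2\bar\sigma\le\hat\sigma\le16\bar\sigma,\qquad N_\bZ(v(\theta_0))\le2\hat\sigma .
\end{equation}

\begin{lem}[Refinement]\label{lem:ref}
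Fix the data, $c$ and $\theta_0$. Put $w=\bar w(\bX)$ and $\lambda=1/(8K)$. Let $\|\cdot\|$ be a norm, let $\beta$ have residuals $e_i=y_i-x_i^\top\beta$, and let $0\le G\le\lambda c/8$. Suppose that $\lambda\|\theta_0-\beta\|\le c/2$ and that, for all $v$,
\begin{gather}
N_\bX(v)\le4\|v\|,\qquad\frac1n\sum_iw_i\mathbf 1\{|e_i|\le c/2\}|x_i^\top v|\ge\lambda\|v\|,\label{eq:geo}\\
\Big|\frac1n\sum_iw_i\psi_c(e_i)x_i^\top v\Big|\le G\|v\|.\label{eq:grad}
\end{gather}
Then $\|\theta_T-\beta\|\le C(G+c\,\Pi)$ with probability at least $1-\eta/8-T\delta_0$.
\end{lem}

\begin{proof}
Let $F_c(\theta)=\frac1n\sum_iw_ih_c(y_i-x_i^\top\theta)$. The function $u\mapsto h_c(e-u)-h_c(e)+\psi_c(e)u$ is nonnegative. If $|e|\le c/2$, comparing second derivatives shows that it is at least $h_{c/2}(u)$. The weights $w_i\mathbf 1\{|e_i|\le c/2\}/n$ sum to at most one, and $h_{c/2}(0)=0$. So Jensen's inequality, \eqref{eq:geo} and \eqref{eq:grad} give
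\begin{equation}\label{eq:growth}
F_c(\beta+v)-F_c(\beta)\ge h_{c/2}(\lambda\|v\|)-G\|v\| .
\end{equation}

Put $\Lambda=2^{17}K^2$, $E_t=\|\theta_t-\beta\|$ and $\eta_t=2^{t-T-1}\eta/8$. In round $t$,
\[
\Lambda c^2V(v)=F_c(\theta_{t-1}+v)-F_c(\theta_{t-1})+R(v)/\Lambda,\qquad 0\le\frac{R(v)}\Lambda\le\frac{128\|v\|^2}\Lambda=\frac{\lambda^2\|v\|^2}{16}.
\]
Apply Proposition~\ref{prop:draw}(ii), compare with $v=\beta-\theta_{t-1}$, and use \eqref{eq:growth}. Except with probability $\eta_t+\delta_0$, we obtain
\begin{equation}\label{eq:rec}
h_{c/2}(\lambda E_t)\le GE_t+\frac{\lambda^2E_{t-1}^2}{16}+\zeta_t^2,\qquad\zeta_t^2=\frac{2\Lambda c^2(d+\log(1/\eta_t))}{M(\nu_t)} .
\end{equation}
By \eqref{eq:Mbig}, $\zeta_t^2\le c^2/32$.

We claim by induction that $\lambda E_t\le c/2$. If this first failed in round $t$, the left side of \eqref{eq:rec} would be at least $c\lambda E_t/4$. Since $G\le\lambda c/8$, we would get $c^2/16<c\lambda E_t/8\le c^2/64+c^2/32$, which is false.

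The left side of \eqref{eq:rec} therefore equals $\lambda^2E_t^2/2$. Using $GE_t\le\lambda^2E_t^2/4+G^2/\lambda^2$ and taking square roots, we find
\[
E_t\le\frac{E_{t-1}}2+\frac{2G}{\lambda^2}+\frac{2\zeta_t}\lambda .
\]
Put $j=T-t+1$. Since $\nu_t^2\ge2^{-j}\mu^2/4$,
\[
\zeta_t\le C\,2^{j/2}\,\frac{c\sqrt{d\log(2d)\,(d+L+j)}}{n\mu}.
\]
Hence $\sum_t2^{t-T}\zeta_t\le Cc\,\Pi$. Also $2^{-T}E_0\le Cc/n\le Cc\,\Pi$. Unrolling the recursion proves the lemma.
\end{proof}

The algorithm's failure probabilities in \eqref{eq:pilot} and Lemma~\ref{lem:ref} add up to at most $\eta/4+(T+3)\delta_0\le\eta/2$.

\subsection{Proof of Theorem~\ref{thm:core}(ii)}

Both $z$ and $x$ satisfy the hypothesis of Lemma~\ref{lem:reg}. We work on the event that its conclusions hold for $\bZ$ and $\bX$. Then both scores vanish, and \eqref{eq:omega} gives $\sigma/(4K)\le\bar\sigma\le4\sigma$. On the event \eqref{eq:pilot},
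\[
16K^2\tau\sigma\le c\le2048K^3\tau\sigma,\qquad\|\theta_0-\beta^\star\|_\Sigma\le\|v(\theta_0)\|_\Omega\le8K\hat\sigma\le\frac c{2\lambda}.
\]
Since $\hat\sigma$ is a power of $2$, the threshold $c$ lies in a deterministic set of at most $8+\log_2K$ values. We verify the hypotheses of Lemma~\ref{lem:ref} for all these values, with $\beta=\beta^\star$ and the norm $\|\cdot\|_\Sigma$. The hypotheses are invariant under linear changes of coordinates, so assume $\Sigma=I$. Let $\omega_i=\min\{1,B/\|x_i\|_2\}$, so that $\omega\le w\le H\omega$.

\emph{Condition \eqref{eq:geo}.} The upper bound is part of Lemma~\ref{lem:reg}. For the lower bound, let $\chi_i=\mathbf 1\{|\xi_i|\le2K\sigma\}$. Chebyshev's inequality gives $\E[\chi_i\mid x_i]\ge3/4$. As in the proof of Lemma~\ref{lem:reg}, it follows that $\E\chi_i\omega_i|x_i^\top v|\ge3\|v\|_2/(8K)$. Apply Lemma~\ref{lem:conc} with $u_i=\chi_i\omega_ix_i$. Except with probability $\eta/20$, we get $\frac1n\sum_i\chi_i\omega_i|x_i^\top v|\ge\lambda\|v\|_2$ for all $v$. This suffices because $w\ge\omega$ and $2K\sigma\le c/2$.

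\emph{Condition \eqref{eq:grad}.} By Lemma~\ref{lem:conc}, $\frac1n\sum_i\omega_i^2x_ix_i^\top\preceq6I$ except with probability $\eta/20$. Condition on a design $\bX$ that satisfies this bound and the conclusions of Lemma~\ref{lem:reg}. The weights $w$ depend only on $\bX$. So, for fixed $c$, the vectors $u_i=w_i\psi_c(\xi_i)x_i$ are conditionally independent. They satisfy the hypotheses of Lemma~\ref{lem:conc} with $s^2=6H^2K^2\sigma^2$ and $b=cHB$. Let $\bar u$ be their average. Except with probability $\eta/20$, for all the possible values of $c$,
\[
\|\bar u-\E[\bar u\mid\bX]\|_2\le C\Big(\sigma\sqrt{\frac{d+L}n}+\frac{c\sqrt d\,L}n\Big)\le\frac c{128K}.
\]
The last inequality uses $c\ge\sigma$ and \eqref{eq:ncore}.

Since $\E[\xi\mid x]=0$, we have $|\E[\psi_c(\xi)\mid x]|\le\E[(|\xi|-c)_+\mid x]\le K^2\sigma^2/(4c)$. Using $N_\bX(v)\le4\|v\|_2$, we obtain
\[
\|\E[\bar u\mid\bX]\|_2\le\min\Big\{4b(\tau),\ \frac{K^2\sigma^2}c\Big\}\le\frac c{128K}.
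\]
Thus \eqref{eq:grad} holds with $G=\|\bar u\|_2\le\lambda c/8$, and
\[
G\le C\Big(\sigma\sqrt{(d+L)/n}+\tau\sigma\Pi+b(\tau)\Big).
\]
Lemma~\ref{lem:ref} now gives \eqref{eq:err}. The five events concerning the data fail with total probability at most $\eta/4$, and the algorithm fails with probability at most $\eta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:core}(iii)}

The leverage bound is at most $1/(4k)$, so the all-ones vector is $4k$-flat for $\bZ$. Restricting to vectors with last coordinate zero shows that it is also $4k$-flat for $\bX$. Hence all the weights equal one and both scores vanish.

Apply Lemma~\ref{lem:ref} with $\beta=\beta_{\rm ols}$ and $\|v\|=\frac1n\|\bX v\|_1$. On the event \eqref{eq:pilot}, every residual satisfies $|e_i|\le\tau\bar\sigma\le c/2$, so \eqref{eq:geo} holds. The normal equations give \eqref{eq:grad} with $G=0$. The triangle inequality gives $\|\theta_0-\beta_{\rm ols}\|\le2\hat\sigma+\tau\bar\sigma\le c$. The claim follows because $c\le C\tau\bar\sigma$. \qed

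\subsection{Proof of Theorem~\ref{thm:main}}

We have $|\mathcal G|=(2J^2+1)^d$, and \eqref{eq:nmain} gives $n\ge1/\mu$. So the chosen $\delta$ satisfies $\log(1/\delta)=O(d(\Gamma+\log\kappa))$. Therefore \eqref{eq:nmain} implies \eqref{eq:ncore} with $\mu/2$ in place of $\mu$.

\paragraph{(i) Privacy.} By Theorem~\ref{thm:core}(i), the rounded output is $(\mu/2,\delta)$-GDP. Lemma~\ref{lem:mix} applies with $\epsilon=\mu/12$ and shows that $\hat\beta$ is $\mu$-GDP.

\paragraph{(ii) Efficiency.} Algorithm~\ref{alg} runs in polynomial time. Rounding to $\mathcal G$ and sampling from $\mathcal G$ are done one coordinate at a time.

\paragraph{(iii) Utility.} By \eqref{eq:omega} and \eqref{eq:mismatch}, $\sigma^2/\kappa\le\sigma_B^2\le\kappa\sigma^2$. In the public coordinates, $\|v(\theta)\|_{\hat\Omega}^2=\sigma_B^2(1+\|u\|_2^2)$. Hence
\[
1+\|u\|_2^2\le\kappa^2\big(1+\|\theta-\beta^\star\|_\Sigma^2/\sigma^2\big).
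\]
With probability at least $1-\eta$, the output $\theta_T$ satisfies \eqref{eq:err}. The right side of \eqref{eq:err} is at most $C\tau\sigma\le Cn\sigma$. So $\|u\|_2\le\kappa n^2\le J$, once the constant in \eqref{eq:nmain} is large enough. Rounding then moves $u$ by at most $\sqrt d/J$. Since $\Sigma\preceq\kappa\Sigma_B$, it moves $\theta_T$ in the $\Sigma$-norm by at most
\[
\sqrt\kappa\,\sigma_B\sqrt d/J\le\sigma\sqrt d/n^2 .
\]
This is absorbed in \eqref{eq:err}. The uniform replacement adds $\eta$ to the failure probability. \qed

\subsection{Proof of Theorem~\ref{thm:glm}}

Run the test of Algorithm~\ref{alg} on $\bX$ alone. If it passes, output $\hat\theta=\Draw(\bX,\R^d,f,r,\nu_0)$, where
\[
f_i(u)=\phi(u,y_i)-\phi(0,y_i),\qquad M=M(\nu_0),\qquad r=D\sqrt{M/(d+L)}.
\]
Privacy and running time follow as in Theorem~\ref{thm:core}(i), with one call and no scale estimate.

Under the leverage condition, all weights equal one and the score is zero. Apply Proposition~\ref{prop:draw}(ii) with $t=L$. With probability at least $1-\eta$, every $\theta$ with $N_\bX(\theta)\le D$ satisfies
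\[
F(\hat\theta)-F(\theta)\le\frac{8D^2}r+\frac{2r(d+L)}M=10D\sqrt{\frac{d+L}M}\le CD\,\Pi .
\]
On the same event $V(\hat\theta)\le V(0)+2=2$, so \eqref{eq:sand} gives $N_\bX(\hat\theta)\le2r\le2nD$.

For the zCDP version, apply the public rounding in the coordinates $\theta=D\Sigma_B^{-1/2}u$. Privacy follows as in Theorem~\ref{thm:main}. On the event above $\|u\|_2\le2\kappa n\le J$, so rounding changes $F$ by at most $\kappa D\sqrt d/J\le D\sqrt d/n^2$. \qed

\section{The Known-Covariance Benchmark}\label{app:lb}

We prove Proposition~\ref{prop:lb} by the score method of \cite{CWZ2}. Put
\[
I_0=\min\{nd,\,4\rho n^2\},\qquad I_1=\max\{I_0,d^2\},\qquad a=\sqrt{d/I_1}.
\]
Draw $\beta$ from the density $q(\beta)=\prod_ja^{-1}\cos^2(\pi\beta_j/(2a))$ on $[-a,a]^d$. Then $\|\beta\|_2\le1$ and $\E\|\nabla\log q\|_2^2=\pi^2d/a^2$. Project $\tilde\beta$ onto this cube, which can only reduce its error. Let $m(\beta)=\E_\beta\tilde\beta$ and $\mathcal R(\beta)=\E_\beta\|\tilde\beta-\beta\|_2^2$. Differentiating the Gaussian likelihood gives
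\[
\operatorname{div}m(\beta)=\sum_i\E_\beta\langle\tilde\beta-\beta,\xi_ix_i\rangle .
\]
By the Cauchy--Schwarz inequality, this is at most $\sqrt{nd\,\mathcal R(\beta)}$.

Let $\tilde\beta^{(i)}$ be the output when record $i$ is replaced by an independent copy. Then $\langle\tilde\beta^{(i)}-\beta,\xi_ix_i\rangle$ has mean zero and second moment $\mathcal R(\beta)$. Given both datasets, the two output laws have $\chi^2$-divergence at most $e^{2\rho}-1\le4\rho$. So each summand above is at most $\sqrt{4\rho\,\mathcal R(\beta)}$. Combining the two bounds, $\operatorname{div}m\le\sqrt{I_0\mathcal R}$.

Let $\bar{\mathcal R}$ be the average of $\mathcal R$ under $q$. Integration by parts gives
\[
d=\E\operatorname{div}m+\E\langle m-\beta,\nabla\log q\rangle\le\Big(\sqrt{I_0}+\frac{\pi\sqrt d}a\Big)\sqrt{\bar{\mathcal R}}\le(1+\pi)\sqrt{I_1\bar{\mathcal R}} .
\]
Thus $\bar{\mathcal R}\ge a^2d/18$. The squared error never exceeds $4a^2d$. It is therefore at least $a^2d/36=d^2/(36I_1)$ with probability at least $1/144$. Some $\beta^\star$ in the cube attains this probability. \qed

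\end{document}
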